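# Estimating the Edge Probability from Population Observations When Edges Are Dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $n$ vertices is redrawn independently in every time slot, $M$ anonymous walkers move on it, and only the number of walkers per vertex is recorded. For Erdős–Rényi graphs, Braunsteins, Mandjes and Montalescot showed that such data yield consistent estimators of the edge probability $p$. We study how much of this survives if every edge is still present with probability $p$, but the edges within one slot may be dependent.

We construct two graph laws, one giving the complete graph 99% of the time and the other never giving more than 1% of the possible edges. For large $n$ they cannot be told apart from $\exp(cn^{1/3})$ stationary observations, *however large $M$ is*. The exponent $1/3$ is optimal. In the worst case over graph laws, an accuracy $\varepsilon\in[e^{-n},1/3]$ is attainable if and only if $M$ is at least of order $\kappa=n^{1/3}\log^{2/3}(1/\varepsilon)$. The logarithm of the required number of observations then lies between the orders $\kappa$ and $\kappa\log(nM)$, and the latter order is exact if $M\le n^{2/3-\delta}$ for a fixed $\delta>0$. For even $n$, consistent estimation is possible if and only if $M\ge n-1$.

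## 1. Introduction

An evolving network is often visible only through a process that runs on it. A basic model of this situation was introduced by Braunsteins, Mandjes and Montalescot [3]. In each time slot a fresh Erdős–Rényi graph on $n$ vertices is drawn, and each of $M$ walkers moves to a uniformly chosen point of its closed neighborhood. From the numbers of walkers at the vertices at $T$ consecutive times, they construct two estimators of the edge probability $p$, both consistent and asymptotically normal as $T\to\infty$.

Independence of the edges is a strong assumption. Contacts come in groups, and a single external event may remove many links at once. The parameter $p$ keeps its meaning under such dependence, being the expected fraction of pairs that are linked. The estimators of [3], however, rest on the probability that a walker stays put, which is the mean *reciprocal* size of a neighborhood. It is the Erdős–Rényi assumption that converts this quantity into $p$. One may hope that a large population can replace the assumption, since walkers that share a graph carry information about its higher-order structure.

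In this paper we quantify the cost of doing so. We keep the dynamics and the stationary observations of [3], and allow any graph law under which all pairs are edges with the same probability. Our findings concern the worst case over these laws, and are as follows.

- *An example.* For large $n$, a network that is almost always complete and a network that always has low density can generate nearly the same data during $\exp(cn^{1/3})$ time slots. The same two networks work for every $M$ (Theorem 1).
- *Its optimality.* For a fixed accuracy, order $n^{1/3}$ walkers are necessary and sufficient. With at least that many, $(nM)^{O(n^{1/3})}$ observations suffice. If also $M\le n^{2/3-\delta}$, the required number is $n^{\Theta(n^{1/3})}$. Theorem 3 gives these bounds for all accuracies down to $e^{-n}$.
- *Consistency.* For even $n$, consistent estimation takes exactly $n-1$ walkers.

With independent edges, by comparison, one walker and $O(n)$ observations give any fixed accuracy (Remark 1).

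Our work relates to the estimation of Markov chains from aggregate data; see Bernstein and Sheldon [2] and the references there. In that setting the individuals are independent and the target is their common transition matrix, which in our problem does not determine $p$. For static graphs, Ben-Hamou, Oliveira and Peres [1] estimate the number of edges from trajectories along which the degrees are seen. Peng, Wang, Yang and Yang [7] prove an exponential lower bound for estimating the spectral density from trajectories. In both of these models enough walks solve the problem. We are not aware of an earlier result on the present question.

Several of our tools come from elsewhere. Matching moments for a lower bound, and using Chebyshev polynomials for an upper bound, is the method behind support size estimation [8, 11]. Cube roots arise from polynomials that are bounded at reciprocals of integers in Zhandry's work on quantum random functions [12]. Interpolation at squares is taken from the dual polynomials of Špalek [9] and of Bun and Thaler [4], and the polynomial of Section 5.1 follows a device of Kahn, Linial and Samorodnitsky [5]. Moment matching by itself only defeats a *small* population. Our main step is to show that, for suitable random regular graphs, all unmatched moments together have an exponentially small effect on the counts, uniformly in $M$.

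Section 2 defines the model and the risk. In Section 3 we construct pairs of graph laws, and in Section 4 we show that they are hard to distinguish. Section 5 presents an estimator that works for all laws in our class. Section 6 compares the lower and upper bounds.

## 2. Model and objective

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Let $\mathscr G_n$ be the set of laws $\mu$ on simple graphs with vertex set $[n]$ under which every pair is an edge with the same probability $p=p(\mu)$.

- *Graph dynamics:* The graphs $G_1,G_2,\dots$ are independent with law $\mu\in\mathscr G_n$, and independent of the initial positions of the walkers.
- *Walker dynamics:* For a graph $G$, let $D_i$ be one plus the degree of $i$. Put $P(i,j)=1/D_i$ if $j$ equals or is adjacent to $i$, and $P(i,j)=0$ otherwise. Given $G_t$, the $M$ walkers move from time $t$ to $t+1$ independently, according to the matrix $P$ of $G_t$.

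The vector $\boldsymbol M_t=(M_{1,t},\dots,M_{n,t})$ lists the numbers of walkers at the vertices at time $t$. It is a Markov chain, and as in [3] we observe it in stationarity. Our objective is to bound
$$R_n(M,T):=\inf_{\hat p}\sup_{\mu\in\mathscr G_n}\mathbb E\,\big|\hat p(\boldsymbol M_1,\dots,\boldsymbol M_T)-p(\mu)\big|$$
and
$$T_n(M,\varepsilon):=\inf\{T: R_n(M,T)\le\varepsilon\},$$
with $\inf\emptyset=\infty$. For $p=0$ the supremum also runs over the initial law. The constant estimator $1/2$ has risk $1/2$, so only $\varepsilon<1/2$ is of interest.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise. We write $(x)_j=x(x-1)\cdots(x-j+1)$.

**Remark 1.** Consider independent edges and $M=1$. The indicators that the walker stays put are i.i.d. with mean $f=(1-(1-p)^n)/(np)\ge1/n$, and $np\le 1/f\le np+1$. Their average $\hat f$ has relative standard deviation $O(\sqrt{n/T})$. Hence $\min\{1,1/(n\hat f)\}$ has risk $O(\sqrt{n/T}+1/n)$. This is the benchmark for the results below. ◇

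## 3. Moment-matching based construction

In this section we construct pairs of laws that have different edge probabilities but look identical to $K$ walkers. The first subsection gives the general recipe, and the other two apply it.

### 3.1. Auxiliary results

For even $n$, put $s=1$ and split the complete graph into $n-1$ perfect matchings. For odd $n$, put $s=2$ and split it into the graphs with edges $\{i,i+\ell\}$ modulo $n$, for $1\le\ell\le(n-1)/2$. In both cases we obtain $N=(n-1)/s$ spanning $s$-regular graphs, called *factors*.

Call $d$ *admissible* if $d=1+sr$ with $r\in\{0,\dots,N\}$. This includes $d=n$ and all odd $d\in[n]$. Let $\mu_d$ be the law of the following graph: take the union of a uniformly chosen set of $r$ factors, and relabel the vertices uniformly at random. Then all $D_i$ equal $d$, and $p(\mu_d)=(d-1)/(n-1)$.

**Lemma 1.** *For $x,y\in[n]^k$, the quantity $\mathbb E_{\mu_d}\prod_{\ell=1}^kP(x_\ell,y_\ell)$ is a polynomial in $1/d$ of degree at most $k$.*

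*Proof.* Condition on the relabeling. Suppose that the pairs $\{x_\ell,y_\ell\}$ with $x_\ell\ne y_\ell$ lie in exactly $j\le k$ different factors. The product is $d^{-k}$ if all of these factors are chosen, and $0$ otherwise. Its conditional mean is therefore $d^{-k}\,((d-1)/s)_j/(N)_j$, which has the stated form. □

Let $\mathscr D$ be a set of $K+2$ admissible numbers, and define
$$w(d):=\frac nd\prod_{d'\in\mathscr D\setminus\{d\}}\Big(1-\frac{d'}d\Big)^{-1},\qquad W:=\frac12\sum_{d\in\mathscr D}|w(d)|.$$
The product is the value at $0$ of the Lagrange basis polynomial of the node $1/d$, for the nodes $\{1/d':d'\in\mathscr D\}$. Interpolating the monomials of degree at most $K+1$ gives
$$\sum_d w(d)\,d^{-j}=0\quad(0\le j\le K),\qquad \sum_dw(d)\,d=n.$$
In particular, the positive part $w_+$ and the negative part $w_-$ of $w$ both have mass $W$. We call the laws
$$\mu_\pm:=\frac1W\sum_dw_\pm(d)\,\mu_d\in\mathscr G_n$$
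a *pair of order $K$*. By Lemma 1,
$$\mathbb E_{\mu_+}P^{\otimes k}=\mathbb E_{\mu_-}P^{\otimes k}\qquad\text{for all }k\le K,\tag{1}$$
while the *gap* of the pair is
$$\gamma:=p(\mu_+)-p(\mu_-)=\frac{n}{(n-1)W}\ge\frac1W.\tag{2}$$

Under both laws $P$ is symmetric. The count chains therefore have the same stationary law $\pi$, namely the multinomial law arising from independent uniform positions. By (1), they have the same law as processes when $M\le K$. For even $n$ we may take $\mathscr D=[n]$, which already yields the following.

**Proposition 1.** *If $n$ is even and $M\le n-2$, then two laws in $\mathscr G_n$ with different edge probabilities generate the same law of $(\boldsymbol M_t)_t$.*

To obtain a large gap we choose numbers $d$ whose reciprocals are roughly proportional to squares. Given integers $1\le a\le K$ and a real $B\ge4K^3$, let $d_a$ be the largest odd integer not exceeding $B/a^2$. For $a<m\le K$, let $d_m$ be the largest odd integer not exceeding $d_{m-1}(m-1)^2/m^2$.

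**Lemma 2.** *The numbers $d_a,\dots,d_K$ are distinct, and for $a\le i\le K$,*
$$\frac B{2i^2}\le d_i\le\frac B{i^2},\qquad \prod_{\substack{a\le m\le K\\ m\ne i}}\Big|1-\frac{d_m}{d_i}\Big|^{-1}\le\frac{2\,i^{2a-2}}{((a-1)!)^2}.$$

*Proof.* The sequence $m^2d_m$ is nonincreasing and at most $B$. The rounding at index $m$ lowers it by at most $2m^2$, so it stays at least $B-2K^3\ge B/2$. This gives the bounds on $d_i$ and shows that $d_m$ is strictly decreasing.

The monotonicity of $m^2d_m$ also gives $|1-d_m/d_i|\ge|1-i^2/m^2|$, both for $m>i$ and for $m<i$. Now
$$\prod_{\substack{1\le m\le K\\ m\ne i}}\frac{m^2}{|m^2-i^2|}=\frac{2\,(K!)^2}{(K-i)!\,(K+i)!}\le2,$$
and deleting the factors with $m<a$ multiplies this product by at most $\prod_{m<a}i^2/m^2$. □

In Section 4 we need all degrees to be fairly large. A pair of order $K\ge1$ is called *thick* if $d_*:=\min\mathscr D$ satisfies
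$$d_*\ge\Lambda K\qquad\text{and}\qquad Kd_*^2\ge\Lambda n.\tag{3}$$
Here $\Lambda\ge4$ is an absolute constant, fixed in Section 4.2.

### 3.2. A pair with a large gap

Fix $\eta\in(0,1/2)$, and let $b$ be the largest odd integer not exceeding $\eta n$. Take
$$a=1,\qquad B=\eta b/14,\qquad K=\lfloor c_0n^{1/3}\rfloor,\qquad \mathscr D=\{n,b,d_1,\dots,d_K\}.$$
Let $c_0=c_0(\eta)$ be small and $n$ large. Then $B\ge4K^3$, and (3) follows from $d_*\ge B/(2K^2)$. As $d_i\le b/2$, Lemma 2 gives
$$|w(d_i)|\le\frac n{d_i}\cdot\frac{d_i}{n-d_i}\cdot\frac{d_i}{b-d_i}\cdot2\le\frac{8d_i}b\le\frac{8B}{b\,i^2}.$$
Hence $\sum_i|w(d_i)|\le\eta$. Since $w(n)\ge1$ and $w(b)<0$, the weight of $d=n$ in $\mu_+$ is at least $1/(1+\eta)$, whereas $\mu_-$ only involves $d\le b$. This proves the next statement.

**Proposition 2.** *For $\eta\in(0,1/2)$ and all sufficiently large $n$, there is a thick pair of order $\lfloor c_0(\eta)n^{1/3}\rfloor$ with the following properties. Under $\mu_+$ the graph is complete with probability at least $1-\eta$. Under $\mu_-$ it always has at most $\eta\binom n2$ edges.*

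### 3.3. Pairs of higher order

Let $1\le K\le n/(64\Lambda)$, and take
$$a=\big\lceil8\sqrt{\Lambda K^3/n}\,\big\rceil\le K,\qquad B=a^2n/4.$$
Then $B\ge16\Lambda K^3$ and $B\ge n/4$. Let $\mathscr D$ consist of $d_a,\dots,d_K$, which are at most $n/4$, and of $a+1$ odd integers $e_0,\dots,e_a\in[n/2,n]$ in arithmetic progression with difference $2\lfloor n/(8a)\rfloor\ge n/(8a)$. Again (3) follows from $d_*\ge B/(2K^2)$.

We use $a!\ge(a/e)^a$ and $\sum_{m\ge a}m^{-2}\le2/a$. Since $4d_i/n\le a^2/i^2$, Lemma 2 gives
$$|w(d_i)|\le\frac n{d_i}\Big(\frac{4d_i}n\Big)^{a+1}\frac{2\,i^{2a-2}}{((a-1)!)^2}\le\frac{8a^2e^{2a}}{i^2}.$$
Next, $d_m/e_j\le a^2/(2m^2)\le1/2$, so that $\prod_m(1-d_m/e_j)^{-1}\le e^{2a}$ and
$$|w(e_j)|\le\frac{2\,(8a)^a\,e^{2a}}{j!\,(a-j)!}.$$
Summing over $i$ and $j$ yields $W\le8ae^{2a}+(16e^3)^a\le e^{7a}$. Together with (2), this gives our second family.

**Proposition 3.** *For $1\le K\le n/(64\Lambda)$ there is a thick pair of order $K$ with gap*
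$$\gamma\ge\exp\big(-7-56\sqrt{\Lambda K^3/n}\,\big).$$

## 4. Indistinguishability

Throughout this section $(\mu_+,\mu_-)$ is a thick pair of order $K$. We show that having more than $K$ walkers helps very little. After reducing the problem to one time step, we prove a bound that is uniform in $M$, and then a sharper one for small $M$.

### 4.1. Reduction to one step

Let $Q_G$ be the transition matrix of the counts when the graph is $G$, and let $Q_\pm=\mathbb E_{\mu_\pm}Q_G$. For a signed kernel $\Delta$, put $\|\Delta\|_1=\sum_{x,y}\pi(x)|\Delta(x,y)|$. Define
$$\delta_M:=\tfrac12\|Q_+-Q_-\|_1.$$

Let $\mathrm{TV}(M,T)$ be the total variation distance between the two laws of $(\boldsymbol M_1,\dots,\boldsymbol M_T)$. Replace $Q_+$ by $Q_-$ one time step at a time. Every step starts from the law $\pi$, so each replacement costs at most $\delta_M$. Thus
$$\mathrm{TV}(M,T)\le T\delta_M.\tag{4}$$

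### 4.2. Populations of arbitrary size

By the Cauchy–Schwarz inequality,
$$\|\Delta\|_1^2\le\sum_{x,y}\frac{\pi(x)\Delta(x,y)^2}{\pi(y)}=\|\Delta\|_{\rm HS}^2,\tag{5}$$
where the Hilbert–Schmidt norm is that of an operator on $L^2(\pi)$.

The space $L^2(\pi)$ is the space of symmetric functions of $M$ independent uniform positions, and $Q_G$ acts on it as $P^{\otimes M}$. Let $G$ be regular, and let $A$ be the restriction of $P$ to the space $H$ of vectors with sum zero. The orthogonal splitting $\mathbb R^n=\mathbb R\boldsymbol 1\oplus H$ gives
$$L^2(\pi)\cong\bigoplus_{k=0}^M\mathrm{Sym}^k(H),\qquad Q_G\cong\bigoplus_{k=0}^M\mathrm{Sym}^k(A),\tag{6}$$
through an isometry that does not depend on $G$. Here $\mathrm{Sym}^k(A)$ is the restriction of $A^{\otimes k}$ to the symmetric tensors. This decomposition is classical; see e.g. [13]. Its value for us is that $M$ only affects the *number* of blocks.

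Call a regular graph *expanding* if $\|A\|\le1/2$ in operator norm. A superscript $\sigma$ denotes relabeling by a uniformly random permutation $\sigma$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $G$ be a fixed graph with all $D_i=d$, and let $\Gamma=\exp(C_0(1+n/d^2))$. Then for every $k\ge0$,*
$$\big\|\mathbb E_\sigma\,\mathrm{Sym}^k(A^\sigma)\big\|_{\rm HS}^2\le\Gamma\,2^k.$$
*If $G$ is expanding, the right side can be replaced by $\Gamma\,2^{-k}$.*

*Proof.* Write the squared norm using two independent relabelings, and undo one of them. Since $A$ is symmetric, the result is $\mathbb E_\sigma\operatorname{tr}\mathrm{Sym}^k(X)$ with $X=AA^\sigma$. We use the identity of formal power series
$$\sum_{k\ge0}z^k\operatorname{tr}\mathrm{Sym}^k(X)=\det(I-zX)^{-1}=\exp\Big(\sum_{r\ge1}\frac{z^r}r\operatorname{tr}X^r\Big).\tag{7}$$
Put
$$S:=\operatorname{tr}(PP^\sigma)+\operatorname{tr}\big(P^2(P^\sigma)^2\big).$$
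The first term is nonnegative and equals $1+\operatorname{tr}X$. The second equals $1+\|X\|_{\rm HS}^2$. Therefore
$$|\operatorname{tr}X|\le S,\qquad|\operatorname{tr}X^r|\le\|X\|_{\rm HS}^2\|X\|^{r-2}\le S\|X\|^{r-2}\quad(r\ge2).$$

We always have $\|X\|\le1$, so the coefficients of (7) are dominated in absolute value by those of $(1-z)^{-S}$. Evaluating the latter series at $z=1/2$ gives $|\operatorname{tr}\mathrm{Sym}^k(X)|\le2^{k}2^{S}$. If $G$ is expanding, then $\|X\|\le1/4$, and the coefficients are dominated by those of $(1-z/4)^{-16S}$. Evaluating at $z=2$ gives $|\operatorname{tr}\mathrm{Sym}^k(X)|\le2^{-k}2^{16S}$.

It remains to show that $\mathbb E\,2^{16S}\le\Gamma$. Both terms of $S$ have the form
$$\sum_{i,j}V(i,j)\,V(\sigma(i),\sigma(j)),$$
where $V\in\{P,P^2\}$ is symmetric and stochastic with entries at most $1/d$. The diagonal contributes at most $n/d^2$, and the remaining terms have total mean at most $n/(n-1)\le2$. So $\mathbb ES\le4+2n/d^2$.

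Exchanging two values of $\sigma$ only affects terms in two rows and two columns. These have total $V$-weight at most $4$, so $S$ changes by at most $8/d$. Following Maurey [6], reveal $\sigma(1),\dots,\sigma(n)$ in turn. The conditional laws of $\sigma$ for two values of the next entry can be coupled to differ by one exchange. Hence the Doob martingale of $S$ has increments bounded by $8/d$, and Hoeffding's lemma gives
$$\mathbb E\,e^{\theta(S-\mathbb ES)}\le\exp(32\,\theta^2n/d^2).$$
Take $\theta=16\log2$. □

**Lemma 4.** *For admissible $d\ge4$, a graph with law $\mu_d$ fails to be expanding with probability at most $2n^2e^{-d/70}$.*

*Proof.* We use the matrix Bernstein inequality [10, Theorem 1.4]. If $X_\ell$ are independent, centered, symmetric $n\times n$ matrices with $\|X_\ell\|\le h$ and $\|\sum_\ell\mathbb EX_\ell^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_\ell X_\ell\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+ht/3}\Big).$$
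Let $F_1,\dots,F_N$ be the adjacency matrices of the factors, and let $d=1+sr$. Take independent Bernoulli$(r/N)$ variables $\xi_\ell$, and put $X_\ell=(\xi_\ell-r/N)F_\ell$. With $h=2$, $v=2d$ and $t=d/4$, the bound is at most $2ne^{-d/70}$.

Since $r$ is a mode of $\sum_\ell\xi_\ell$, the event $\{\sum_\ell\xi_\ell=r\}$ has probability at least $1/(N+1)\ge1/n$. Conditionally on it, the selected factors form a uniform $r$-set. On $H$ we have $\sum_\ell F_\ell=-I$, and therefore $dA=(1-r/N)I+\sum_\ell X_\ell$. If $\|\sum_\ell X_\ell\|<d/4$, this yields $\|A\|\le1/d+1/4\le1/2$. □

We now fix $\Lambda$. Condition (3) gives $n/d_*^2\le K/\Lambda$ and $d_*\ge\max\{\Lambda K,\Lambda^{2/3}n^{1/3}\}$. So for a large enough absolute $\Lambda$, and all $d\ge d_*$, the probability in Lemma 4 is at most $\beta:=2^{-K}$, and the constant in Lemma 3 is at most $\Gamma_*:=e^{C_0}2^{K/2}$.

Write $Q_+-Q_-=\Delta'+\Delta''$, where $\Delta'$ is the contribution of the expanding graphs and $\Delta''$ that of the others. Clearly $\|\Delta''\|_1\le2\beta$. Let $\Delta'_k$ and $\Delta''_k$ be their blocks in (6). The laws $\mu_\pm$ and the property of being expanding are invariant under relabeling. Lemma 3 and the triangle inequality thus give the following bounds.

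- For $k>K$, we have $\|\Delta'_k\|_{\rm HS}^2\le4\Gamma_*2^{-k}$.
- For $k\le K$, equation (1) gives $\Delta'_k=-\Delta''_k$, so that $\|\Delta'_k\|_{\rm HS}^2\le4\beta^2\Gamma_*2^k$.

Summing over $k$ gives $\|\Delta'\|_{\rm HS}^2\le12\,\Gamma_*2^{-K}$. By (5), we obtain a bound that does not involve $M$.

**Proposition 4.** *For a thick pair of order $K$ and every $M$, we have $\delta_M\le C\,2^{-K/4}$.*

### 4.3. Small populations

Let $U$ be the $n\times n$ matrix with all entries $1/n$. For a kernel $\Delta$ on $[n]^k$, write $\|\Delta\|_1=n^{-k}\sum_{x,y}|\Delta(x,y)|$.

**Lemma 5.** *If $d$ is admissible and $kd^2\ge n$, then $\|\mathbb E_{\mu_d}(P-U)^{\otimes k}\|_1\le(18\sqrt{k/n})^k$.*

*Proof.* Put $\rho=3\sqrt{k/n}$. The norm is at most $2^k$, so we may assume $\rho\le1$. Let $\psi(x,y)$ be the sign of the $(x,y)$ entry of the kernel. By invariance under relabeling, it depends only on which of the $2k$ coordinates are equal.

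Given the graph, draw independent triples $(X_\ell,Y^0_\ell,Y^1_\ell)$, $\ell\in[k]$, as follows. The vertex $X_\ell$ is uniform, $Y_\ell^1$ is one $P$-step from $X_\ell$, and $Y^0_\ell$ is uniform and independent of both. All three coordinates have uniform marginals. The norm equals
$$\mathbb E\sum_{b\in\{0,1\}^k}(-1)^{k-|b|}\,\psi\big((X_\ell)_\ell,(Y_\ell^{b_\ell})_\ell\big).$$
Call $\ell$ *free* if $X_\ell\notin\{Y^0_\ell,Y^1_\ell\}$ and triple $\ell$ shares no vertex with another triple. If $\ell$ is free, flipping $b_\ell$ does not change $\psi$, and the sum vanishes. The norm is thus at most $2^k\,\mathbb P(\text{no index is free})$.

Suppose that no index is free, and let $I=\{\ell:X_\ell\in\{Y^0_\ell,Y^1_\ell\}\}$. Join two indices if their triples share a vertex, and properly two-color a spanning forest of the resulting graph. One color contains at least half of the indices outside $I$; call this set of indices $J$. Then $|I|+2|J|\ge k$, and each triple in $J$ shares a vertex with a triple outside $J$.

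Now fix disjoint sets $I$ and $J$. The condition on the triples in $I$ has probability at most $(2/d)^{|I|}\le\rho^{|I|}$. Given all triples outside $J$, each triple in $J$ independently meets one of them with probability at most $9k/n=\rho^2$. There are at most $3^k$ choices of $(I,J)$, so the norm is at most $(6\rho)^k$. □

Passing from positions to counts cannot increase total variation distance. Expand $P^{\otimes M}=(U+(P-U))^{\otimes M}$. By (1), the terms with at most $K$ factors $P-U$ have the same mean under $\mu_+$ and $\mu_-$. By (3), Lemma 5 applies to all other terms, so
$$\delta_M\le\sum_{k>K}\binom Mk\big(18\sqrt{k/n}\big)^k\le\sum_{k>K}\Big(\frac{50M}{\sqrt{Kn}}\Big)^k.$$
If the ratio of this series is at most $1/2$, we sum it; otherwise we use $\delta_M\le1$. In both cases we arrive at the following bound.

**Proposition 5.** *For a thick pair of order $K$ and every $M$, we have $\delta_M\le(100M/\sqrt{Kn})^K$.*

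Applying (1), (4) and Propositions 4 and 5 to the pair of Proposition 2 gives the announced example.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is $c=c(\eta)>0$ such that, for all sufficiently large $n$, there are laws $\mu_+,\mu_-\in\mathscr G_n$ with the following properties. Both are invariant under relabeling and supported on regular graphs. Under $\mu_+$ the graph is complete with probability at least $1-\eta$, and under $\mu_-$ it never has more than $\eta\binom n2$ edges. The two stationary count processes have the same law if $M\le cn^{1/3}$, and for all $M$ and $T$,*
$$\mathrm{TV}(M,T)\le T\cdot\min\Big\{\frac1e,\frac{M}{c\,n^{2/3}}\Big\}^{cn^{1/3}}.$$

**Remark 2.** The uniformity in $M$ is due to anonymity. Suppose that the walkers were labeled and $M\ge2n^2\log n$. With probability tending to one, every edge would be seen to be traversed in a single step, which would reveal the graph. Stationarity matters too: a very large population that starts at one vertex reveals the degree of that vertex at once. ◇

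## 5. Regression based estimator

We now show that the exponent in Theorem 1 cannot be improved. Our estimator extends the least-squares approach of [3, Section 5] to factorial moments of higher order. Throughout this section $\mu\in\mathscr G_n$ and the initial positions are arbitrary, and $k$ is an integer with $1\le k\le\min\{M,n-1\}$. The starting point is the identity
$$p=\frac1{n(n-1)}\sum_{i=1}^n(\mathbb ED_i-1).\tag{8}$$
We first approximate $D_i$ by a polynomial in $1/D_i$, and then estimate the moments $\mathbb ED_i^{-j}$.

### 5.1. Polynomial approximation

Put $b_k=4\exp(-\sqrt{k^3/(2n)})$ for $k<n-1$, and $b_{n-1}=0$.

**Lemma 6.** *There is a polynomial $q(u)=\sum_{j=0}^kq_ju^j$ with $\sum_j|q_j|\le(1+n)^{k+1}$ and*
$$|q(1/d)-d|\le(n-1)\,b_k\qquad\text{for all }d\in[n].$$

*Proof.* We take $q(u)=(1-g(u))/u$, where $g$ has degree at most $k+1$, satisfies $g(0)=1$, and has all its roots in $[1/n,1]$. These properties give the bound on the coefficients, and $|q(1/d)-d|=d\,|g(1/d)|$.

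For $k=n-1$, let $g(u)=\prod_{d=1}^n(1-du)$. Otherwise let $m=\lceil k/2\rceil$, and let $\lambda$ be the affine map with $\lambda(1/n)=1$ and $\lambda(1/m)=-1$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, set
$$g(u)=\frac{\mathcal T_m(\lambda(u))}{\mathcal T_m(\lambda(0))}\prod_{d=1}^m(1-du).$$
Then $g(1/d)=0$ for $d\le m$, and $|g(1/d)|\le1/\mathcal T_m(\lambda(0))$ for $m<d\le n$. As $\lambda(0)=(n+m)/(n-m)$,
$$\mathcal T_m(\lambda(0))\ge\frac12\Big(\frac{1+\sqrt{m/n}}{1-\sqrt{m/n}}\Big)^m\ge\frac12e^{2\sqrt{m^3/n}}\ge\frac2{b_k}.$$
The claim follows because $n/2\le n-1$. □

### 5.2. Inverse moments

Fix $i\in[n]$ and $j\in[k]$, and write $\boldsymbol i=(i,\dots,i)\in[n]^j$. For $z\in[n]^j$, let $\Phi_t(z)$ be the fraction of the ordered $j$-tuples of distinct walkers that are located at $z$ at time $t$. This probability vector is a function of $\boldsymbol M_t$. Let $\mathscr F_t$ be generated by $\boldsymbol M_1,\dots,\boldsymbol M_t$. Then
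$$\mathbb E[\Phi_{t+1}(\boldsymbol i)\mid\mathscr F_t]=\langle\theta,\Phi_t\rangle,\qquad\theta(z):=\mathbb E\prod_{\ell=1}^jP(z_\ell,i),$$
and $\theta(\boldsymbol i)=\mathbb ED_i^{-j}$. We therefore choose
$$\hat\theta\in\operatorname*{arg\,min}_{\theta'\in[0,1]^{[n]^j}}\sum_{t=1}^{T-1}\big(\Phi_{t+1}(\boldsymbol i)-\langle\theta',\Phi_t\rangle\big)^2,\qquad\hat m_{ij}:=\hat\theta(\boldsymbol i).$$
The next lemma shows that the counts vary enough to determine this coefficient.

**Lemma 7.** *Let $p>0$, $L=1+\lceil n^2p^{-1}\log(4n^2)\rceil$ and $\omega=\frac p2(1+2n^2M)^{-k}$. For every state at time $t$ and every vector $v$,*
$$\mathbb E\big[\langle v,\Phi_{t+L}\rangle^2\mid\mathscr F_t\big]\ge\omega\,v(\boldsymbol i)^2.$$

*Proof.* Let $\Pi$ be the product of the next $L-1$ transition matrices. Given the graphs, run two walkers from the vertices $x$ and $1$, independently until they meet and together afterwards. While they are apart, their vertices are adjacent with probability $p$ in each step, and in that case they meet with probability at least $n^{-2}$. Hence
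$$\mathbb E\max_y|\Pi(x,y)-\Pi(1,y)|\le(1-p/n^2)^{L-1}\le\frac1{4n^2}.$$
Choose $y_*$ with $\Pi(1,y_*)\ge1/n$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $\Pi(x,y_*)\ge1/(2n)$ for all $x$. In the last of the $L$ steps, $P(y_*,i)\ge1/n$ with conditional probability at least $p$. So with probability at least $p/2$, the $L$ graphs bring each walker to $i$ with probability at least $1/(2n^2)$.

Condition on such graphs and on the starting positions. The final positions $X_1,\dots,X_M$ are then independent. Define
$$\chi_m=\frac{\boldsymbol 1\{X_m=i\}}{\mathbb P(X_m=i)}-1,\qquad Z=\sum_{I\subseteq[M],\,|I|\le j}\ \prod_{m\in I}\chi_m.$$
The $\chi_m$ are centered with variance at most $2n^2$, so $\mathbb EZ^2\le(1+2n^2M)^j$. If $f$ depends only on the positions in a set $J$ of $j$ walkers, then
$$\mathbb E[fZ]=\mathbb E\Big[f\prod_{m\in J}(1+\chi_m)\Big]=f(i,\dots,i).$$
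Now $\langle v,\Phi_{t+L}\rangle$ is an average of the functions $v(X_{m_1},\dots,X_{m_j})$. Hence $\mathbb E[\langle v,\Phi_{t+L}\rangle Z]=v(\boldsymbol i)$, and the Cauchy–Schwarz inequality completes the proof. □

Let $p>0$ and put $v=\hat\theta-\theta$, whose entries lie in $[-1,1]$. Write $\zeta_t=\Phi_{t+1}(\boldsymbol i)-\langle\theta,\Phi_t\rangle$. Comparing the sums of squares at $\hat\theta$ and at $\theta$ gives
$$\sum_{t<T}\langle v,\Phi_t\rangle^2\le2\sum_z\Big|\sum_{t<T}\zeta_t\Phi_t(z)\Big|.\tag{9}$$
The inner sums are martingales with increments bounded by $1$. The right side thus has mean at most $2n^k\sqrt T$.

For $T\ge6L$, there are at least $T/(2L)$ times $t=1+L,1+2L,\dots$ below $T$. Keep only these on the left of (9), and write
$$\Phi_t\Phi_t^\top=\mathbb E[\Phi_t\Phi_t^\top\mid\mathscr F_{t-L}]+\Xi_t.$$
Lemma 7 bounds the quadratic form of the first term for all vectors at once, so it applies to our random $v$. Every entry of $\sum_t\Xi_t$ is a martingale with increments bounded by $1$. We conclude that
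$$\frac{\omega T}{2L}\,\mathbb E\,v(\boldsymbol i)^2\le2n^k\sqrt T+n^{2k}\sqrt T.$$
Inserting the values of $L$ and $\omega$ yields
$$\mathbb E\big|\hat m_{ij}-\mathbb ED_i^{-j}\big|\le(nM)^{Ck}\,p^{-1}\,T^{-1/4}.\tag{10}$$
For $2\le T<6L$ this holds as well, since the right side is then at least $1$ for large $C$.

### 5.3. Estimator

With $\hat m_{i0}:=1$, let $\tilde p$ be the projection onto $[0,1]$ of
$$\frac1{n(n-1)}\sum_{i=1}^n\Big(\sum_{j=0}^kq_j\hat m_{ij}-1\Big).$$
By (8), Lemma 6 and (10), we have $\mathbb E|\tilde p-p|\le b_k+(nM)^{Ck}p^{-1}T^{-1/4}$.

To handle small $p$, let $\hat h$ be the fraction of the times $t<T$ with $\boldsymbol M_{t+1}\ne\boldsymbol M_t$, and define
$$\hat p:=\min\{\tilde p,\,2\hat h\}.$$
Given $\mathscr F_t$, the probability of a change lies in $[p/2,\,n^2p/2]$. The upper bound holds because a change requires an edge. For the lower bound, a fixed walker has at least two equally likely destinations with probability at least $p$. Given the graph and all other moves, at most one of them leaves the counts unchanged.

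It follows that $\mathbb E[2\hat h]\le n^2p$ and, by the martingale variance bound, that $\mathbb E(p-2\hat h)_+\le(T-1)^{-1/2}$. We also have
$$|\hat p-p|\le\min\big\{p+2\hat h,\ |\tilde p-p|+(p-2\hat h)_+\big\}.$$
Therefore
$$\mathbb E|\hat p-p|\le b_k+\min\big\{2n^2p,\ (nM)^{Ck}p^{-1}T^{-1/4}\big\}.$$
The minimum is at most the geometric mean of its two arguments, and for $p=0$ the error is zero. This establishes our upper bound.

**Theorem 2.** *For $1\le k\le\min\{M,n-1\}$, $T\ge2$, every $\mu\in\mathscr G_n$ and every initial law,*
$$\mathbb E|\hat p-p|\le b_k+(nM)^{Ck}\,T^{-1/8}.$$
*In particular, if $M\ge n-1$, the choice $k=n-1$ gives an estimator that is consistent uniformly over $\mathscr G_n$.*

**Remark 3.** By Proposition 1, the condition $M\ge n-1$ is necessary for consistency when $n$ is even. For odd $n$, isolate a uniformly chosen vertex and use the even construction on the others. This preserves (1) and shows that $M\ge n-2$ is necessary. ◇

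## 6. Comparison of the bounds

We now combine the preceding sections. Fix $\varepsilon_0\in(0,1/2)$; in this section constants may depend on $\varepsilon_0$. Let $n$ be large and $e^{-n}\le\varepsilon\le\varepsilon_0$, and put
$$\kappa:=n^{1/3}\big(\log(1/\varepsilon)\big)^{2/3}.$$
Note that $\log(1/\varepsilon)\le\kappa\le n$.

For the upper bound, let $M\ge4\kappa$ and take $k=\min\{\lceil4\kappa\rceil,n-1\}$. Then $b_k\le4\varepsilon^{\sqrt{32}}\le\varepsilon/2$. By Theorem 2, any $T\ge(2/\varepsilon)^8(nM)^{8Ck}$ gives risk at most $\varepsilon$.

For the lower bounds we need a thick pair of order $K\ge c\kappa$ whose gap satisfies $2\varepsilon/\gamma\le1-c$. There are two cases.

- If $\varepsilon\le e^{-17}$, apply Proposition 3 with $K=\lfloor c_1\kappa\rfloor$. For a small absolute $c_1$ it gives $\gamma\ge e^{-7}\sqrt\varepsilon\ge4\varepsilon$.
- If $\varepsilon>e^{-17}$, then $\kappa$ is of order $n^{1/3}$. Proposition 2 with $\eta=(1-2\varepsilon_0)/4$ gives $\gamma\ge\frac12+\varepsilon_0$.

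For any estimator and any data, the distances to $p(\mu_+)$ and $p(\mu_-)$ add up to at least $\gamma$. Integrating against the minimum of the two laws of the data and using (4), we find
$$R_n(M,T)\ge\frac\gamma2\,(1-T\delta_M).$$
So $R_n(M,T)\le\varepsilon$ forces $T\delta_M\ge c$. This is impossible for $M\le K$, where $\delta_M=0$. For general $M$, Propositions 4 and 5 give
$$\log T\ge K\max\Big\{\frac{\log2}4,\ \log\frac{\sqrt{Kn}}{100M}\Big\}-C.$$
Since $K\ge c\kappa$ and $\kappa\to\infty$, our main result follows.

**Theorem 3.** *For every $\varepsilon_0\in(0,1/2)$ there are positive constants $c,C,n_0$ such that the following holds for $n\ge n_0$ and $e^{-n}\le\varepsilon\le\varepsilon_0$, with $\kappa=n^{1/3}(\log(1/\varepsilon))^{2/3}$.*

1. *If $M\le c\kappa$, then $T_n(M,\varepsilon)=\infty$.*
2. *For every $M$, we have $\log T_n(M,\varepsilon)\ge c\,\kappa\log\big(e+\sqrt{\kappa n}/M\big)$.*
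3. *If $M\ge4\kappa$, then $\log T_n(M,\varepsilon)\le C\kappa\log(nM)$.*

*In particular, for fixed $\delta>0$ and $4\kappa\le M\le n^{2/3-\delta}$, we have $\log T_n(M,\varepsilon)=\Theta(\kappa\log n)$.*

**Remark 4.** The estimators of [3] converge at rate $T^{-1/2}$. Over $\mathscr G_n$, a bound $R_n(M,T)\le\sigma_nT^{-1/2}$ that is valid for all $T$ requires $\sigma_n\ge e^{cn}$ for large $n$, whatever the value of $M$. Indeed, part 2 with $\varepsilon=e^{-\alpha n}$ gives $\sigma_n^2e^{2\alpha n}+1\ge\exp(c\alpha^{2/3}n)$, and it suffices to take $\alpha$ small. ◇

**Remark 5.** For a fixed accuracy, Theorem 3 gives $\log T_n(M,\varepsilon)=n^{1/3+o(1)}$ whenever $4\kappa\le M\le\exp(n^{o(1)})$, and no larger population lowers this exponent. For $M\ge n^{2/3}$, our two bounds on $\log T_n(M,\varepsilon)$ differ by a factor of order $\log(nM)$. We do not know the exact order in that range. ◇
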